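\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\tilde\varepsilon}
\newcommand{\bk}{\mathbf k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Multilevel Diffusion: Sharp Coarse-to-Fine Rates\\ and Optimal Trace Class Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel training of score-based diffusion models (SBDMs) reuses a score learned from $n$ modes of the data at finer resolutions. The resulting error depends on the trace class prior, which determines both the noise and the levels. We find its optimal decay exponent for data in a Sobolev ball with squared truncation error $n^{-2s}$, $s>1/2$. If the prior is chosen from the smoothness alone, the optimal squared score error is of order $n^{-(s-1/2)}$. If it may depend on the whole data distribution, the optimal exponent is $\min\{2s-1,(4s-1)/3\}$. For the lower bound, we construct one distribution that is hard for every prior whose forward process loses any information about it. For the upper bound, we build the eigenbasis of the prior from higher moments of the data. Principal components do not suffice when $s>1$. For stationary data with a power-law spectrum and $s\ge1$, a Bessel prior whose spectrum is the $2/3$ power of the data spectrum attains the same exponent.
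\end{abstract}

\section{Introduction}

Score-based diffusion models (SBDMs) \cite{Ho,Song} generate samples by reversing a noising process. Several groups have formulated them on a Hilbert space $H$, with a Gaussian prior $\mathcal N(0,Q)$ whose covariance is trace class \cite{HMRSY,Kerrigan,Lim,PMRW}.

Hagemann, Mildenberger, Ruthotto, Steidl and Yang \cite{HMRSY} use this formulation for multilevel training. Their level $n$ is the span of the first $n$ eigenvectors of $Q$. Their Theorem~3.8 bounds the error of running a level-$n$ score on finer levels in terms of the training loss and of $\eps_n$, the squared distance between the exact coarse score and its infinite-dimensional limit. They assume $\eps_n\to0$, give no rate, and compare priors experimentally.

In this paper, we ask how fast $\eps_n$ can decay when the prior is chosen as well as possible. The answer limits every rate that can be drawn from that theorem. It also measures the quality of a warm start, since $\eps_n$ is exactly the smallest fine-level excess loss of a model that reads only the coarse modes.

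\paragraph{Contributions and main results}
Fix an orthonormal basis $(u_k)$ of $H$, such as a Fourier or wavelet basis. For $s>0$, let $\mathcal P_s$ be the set of probability measures on
\[
\mathcal E_s:=\Big\{x\in H:\ \sum_{k\ge1}k^{2s}\ip{x}{u_k}^2\le1\Big\}.
\]
Sobolev smoothness $\sigma$ in $d$ variables corresponds to $s=\sigma/d$. Truncating such data costs at most $n^{-2s}$ in squared norm. The scores converge more slowly, because two effects compete. Strong noise on the fine modes leaves a large part of the score unresolved. Weak noise lets the fine modes reveal information about the coarse ones, which changes the score \emph{on the coarse modes}.

Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, is that the best balance has the exponent
\begin{equation}\label{eq:rho}
\rho(s):=\begin{cases}0,&0<s\le 1/2,\\ 2s-1,&1/2<s\le1,\\ (4s-1)/3,&s>1.\end{cases}
\end{equation}
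Up to logarithmic factors, every distribution in $\mathcal P_s$ has a prior with $\eps_n\lesssim n^{-\rho(s)}$, and one distribution has $\eps_n\gtrsim n^{-\rho(s)}$ for all priors. The lower bound allows arbitrary eigenvalues and eigenvectors. It excludes only priors under which the clean image is a function of the noisy one at all times before the terminal time.

The table compares three ways of choosing the prior. It lists worst-case rates over $\mathcal P_s$, $s>1/2$, without logarithms. The middle column refers to eigenvalues of order $k^{-2b}$ with $1/2<b\le s$.
\begin{center}
\begin{tabular}{lcc}
\hline
Choice of prior & Error on the coarse modes & Best exponent of $\eps_n$\\
\hline
From $s$ alone (Theorem~\ref{thm:fixed}) & $n^{-2(s-b)}$ & $s-1/2$\\
Principal components (Proposition~\ref{prop:pca}) & at least $n^{-1-2(s-b)}$ & at most $s$\\
Unrestricted (Theorems~\ref{thm:upper},~\ref{thm:lower}) & $n^{-1-4(s-b)}$ & $\rho(s)$\\
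\hline
\end{tabular}
\end{center}
The last row ends in a discontinuity. The error on the coarse modes is $n^{-1}$ at $b=s$, but it has no polynomial rate for any $b>s$.

\paragraph{Related work}
Pidstrigach et al.\ \cite{PMRW} define the infinite-dimensional score as a conditional expectation, a viewpoint we use throughout. They prove dimension-independent Wasserstein bounds and derive guidelines for choosing the noise. Lim et al.\ \cite{Lim} study data in the Cameron--Martin space. Chen and Vanden-Eijnden \cite{CV} show that, for Gaussian targets, a bounded drift requires noise at least as rough as the data. They also observe that matching the data spectrum can be inadequate for non-Gaussian targets.

Data-adapted bases and spectra appear in \cite{Falck,Phillips}, and \cite{Guth} factorizes the model across wavelet scales. Karimian, Mohades and Lederer \cite{KML} give matching bounds on the number of directions that a truncated sampler must retain under power-law spectra. We instead compare scores across levels and optimize over the prior. To our knowledge, no sharp rate for $\eps_n$ and no lower bound over all priors was known.

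Our second-moment computation, and the use of quadratic and maximum statistics, come from Gaussian signal detection \cite{IS}. Section~\ref{sec:fixed} uses Le Cam's two-point method \cite{Tsybakov}. Ordering monomials by product weights is standard in sparse polynomial approximation \cite{CD}.

\medskip
Section~\ref{sec:error} decomposes the error and proves a general moment bound. Section~\ref{sec:fixed} treats priors fixed in advance, and Section~\ref{sec:adapted} contains the main result. Section~\ref{sec:common} examines principal component and Bessel priors, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{The Coarse-to-Fine Error of Score-Based Diffusion Models}\label{sec:error}

\subsection{Forward process and discretized scores}
A \emph{prior} is an injective, positive trace class operator $Q$ on $H$, together with an orthonormal eigenbasis $(e_k)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Let $P_n$ be the orthogonal projection onto $H_n:=\operatorname{span}\{e_1,\dots,e_n\}$, and put $P_n^\perp:=\mathrm{Id}-P_n$ and $Q_n:=P_nQ$. The projection onto another subspace $S$ is denoted by $P_S$.

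For a positive schedule $\alpha\in\mathcal C^1([0,T])$, the forward process of \cite{HMRSY} solves
\[
{\rm d}X_t=-\tfrac12\alpha_tX_t\,{\rm d}t+\sqrt{\alpha_t}\,{\rm d}W^Q_t,\qquad X_0\sim\mu .
\]
Put $a_t:=\exp(\frac12\int_0^t\alpha_r\,{\rm d}r)$ and $h_t:=a_t^2-1$. Then $a_tX_t$ has the form
\[
Y=X_0+\sqrt h\,Z,\qquad h=h_t,\qquad Z\sim\mathcal N(0,Q)\text{ independent of }X_0.
\]
For $t>0$, the projection $P_nX_t$ has a smooth positive density $p^n_t$. Differentiating the Gaussian kernel and using $\E[P_n^\perp Z\mid P_nY]=0$ gives the level-$n$ score
\[
F^n_{T-t}:=\alpha_tQ_n\nabla\log p_t^n(P_nX_t)=-\alpha_ta_th_t^{-1/2}\,\E[Z\mid P_nY].
\]
This is a martingale in $n$. Its limit $F_{T-t}$ is obtained by conditioning on $Y$.

Fix $0<t_0<T$ and let $I:=[h_{T-t_0},h_T]\subset(0,\infty)$. By the martingale property,
\[
D_n(h):=\E\big\|\E[Z\mid Y]-\E[Z\mid P_nY]\big\|^2
\]
is nonincreasing in $n$. Hence the quantity in \cite[Theorem~3.8]{HMRSY} is
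\begin{equation}\label{eq:eps}
\eps_n:=\sup_{m\ge n}\|F^m-F\|^2_{L^2(\Omega\times[0,t_0];H)}
=\int_{T-t_0}^T\frac{\alpha_t^2a_t^2}{h_t}D_n(h_t)\,{\rm d}t\asymp\int_ID_n(h)\,{\rm d}h .
\end{equation}
Moreover, any model $\tilde f$ that depends only on $t$ and $P_nX_t$ satisfies $\|F-\tilde f\|^2=\eps_n+\|F^n-\tilde f\|^2$.

Constants $c,C>0$ may depend on $s$, $\alpha$, $t_0$, $T$ and the prior. They never depend on $n$ or on $h\in I$.

\subsection{Two sources of error}
We separate the coarse and the fine modes by setting
\[
\Gamma_n:=\E\big\|P_n\big(\E[X_0\mid Y]-\E[X_0\mid P_nY]\big)\big\|^2,\qquad
\Theta_n:=\E\big\|P_n^\perp\E[Z\mid Y]\big\|^2 .
\]

\begin{lemma}[Error decomposition]\label{lem:split}
For $\mu\in\mathcal P_s$ and any prior, $D_n=h^{-1}\Gamma_n+\Theta_n$ and
\begin{equation}\label{eq:theta}
n\lambda_{3n}-h^{-1}n^{-2s}\le\Theta_n\le\tr(Q-Q_n).
\end{equation}
Further, let $v\in H_n$ with $\|v\|\le1$, and put $R:=\ip{X_0}{v}-\E[\ip{X_0}{v}\mid P_nY]$. Then every nonzero square-integrable function $\mathsf T$ of $Y$ satisfies
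\begin{equation}\label{eq:test}
\Gamma_n\ge(\E[R\,\mathsf T])^2/\,\E[\mathsf T^2].
\end{equation}
\end{lemma}

\begin{proof}
The decomposition follows from $\sqrt hP_nZ=P_nY-P_nX_0$, and the upper bound from Jensen's inequality. Choose an $n$-dimensional subspace $S$ of $\operatorname{span}\{e_{n+1},\dots,e_{3n}\}$ orthogonal to $u_1,\dots,u_n$. Then $\|P_SX_0\|\le n^{-s}$. The conditional mean estimates $P_SZ$ at least as well as $P_SY/\sqrt h$, so
\[
\Theta_n\ge\E\|P_SZ\|^2-\E\|P_S(Z-\E[Z\mid Y])\|^2\ge n\lambda_{3n}-h^{-1}n^{-2s}.
\]
Finally, $\Gamma_n\ge\E(\E[R\mid Y])^2$, and the Cauchy--Schwarz inequality gives \eqref{eq:test}.
\end{proof}

\subsection{A moment bound for the coarse modes}
All our upper bounds rest on the next lemma. Write
\[
x:=X_0-\E X_0,\qquad \xi:=Q^{-1/2}x,\qquad \xi_k:=\ip{\xi}{e_k},
\]
and let $K_n$ be the covariance operator of $P_n^\perp\xi$. A \emph{word} is a tuple $\bk=(k_1,\dots,k_p)\in\mathbb N^p$ with $p\ge1$. We put $\xi_\bk:=\xi_{k_1}\cdots\xi_{k_p}$ and use the same product notation for other sequences.

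\begin{lemma}[Moment bound]\label{lem:moment}
Let $\mu\in\mathcal P_s$, and let $w_k\ge1$ satisfy $\sum_kw_k\xi_k^2\le\Lambda$ almost surely. Let $W\ge1$ be such that $\E[\xi_\bk x]\in H_n$ for every word with $w_\bk<W$. Then
\[
\Gamma_n\le C\,\|K_n\|\,\big(\tr K_n+W^{-1}\big),
\]
where $C$ depends only on $\Lambda$, $\lambda_1$ and $I$. The choice $W=1$ is always allowed.
\end{lemma}

\begin{proof}
1. Translating the data does not change $\Gamma_n$, so we take $Y=x+\sqrt hZ$. Note that $\|x\|\le2$. Under $\gamma:=\mathcal N(0,hQ)$, the variables $g_k(y):=\ip{y}{e_k}/\sqrt{h\lambda_k}$ are independent and standard normal. Define
\[
\mathcal L_m:=\exp\sum_{k\le m}\Big(\frac{\xi_kg_k}{\sqrt h}-\frac{\xi_k^2}{2h}\Big),\qquad p_m:=\E_x[\mathcal L_m],\qquad q_m:=\E_x[x\mathcal L_m].
\]
Then $p_m$ is the likelihood ratio of $P_mY$ with respect to $\gamma$, and $\E[x\mid P_mY]=q_m/p_m$. Since $\xi$ is centered, Jensen's inequality gives $p_m\ge e^{-\Lambda/(2h)}$. For $m>n$,
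\[
\frac{q_m}{p_m}-\frac{q_n}{p_n}=\frac{q_m-q_n}{p_m}-\frac{q_n}{p_n}\,\frac{p_m-p_n}{p_m}.
\]
The mean squared norm of this expression under $p_m\,{\rm d}\gamma$ is therefore at most
\[
2e^{\Lambda/(2h)}\big(\E_\gamma\|q_m-q_n\|^2+4\,\E_\gamma|p_m-p_n|^2\big).
\]
Both $(p_m)$ and $(q_m)$ are $\gamma$-martingales, so these terms are differences of second moments. Let $(x',\xi')$ be an independent copy of $(x,\xi)$, and put $A:=\ip{P_n\xi}{\xi'}$ and $B:=\ip{P_n^\perp\xi}{\xi'}$. Evaluating the Gaussian integrals and letting $m\to\infty$ yields
\[
\Gamma_n\le C\,\E\big[(4+\ip{x}{x'})\,e^{A/h}(e^{B/h}-1)\big].
\]

2. We have $|A|,|B|\le\Lambda$. Replacing $e^{B/h}-1$ by $B/h$ thus costs at most
\[
C\,\E B^2=C\tr(K_n^2)\le C\|K_n\|\tr K_n.
\]
In the remaining term, we expand $e^{A/h}$ and $\ip{x}{x'}=\sum_k\lambda_k\xi_k\xi_k'$ into products $\xi_\bk\xi_\bk'$. These expansions converge absolutely and have nonnegative coefficients. Since $\E B=0$ and $\E[\xi_\bk\xi'_\bk B]=\|\E[\xi_\bk P_n^\perp\xi]\|^2$, the remaining term is at most
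\[
\sum_{p\ge1}\frac{C^p}{p!}\sum_{\bk\in\mathbb N^p}\big\|\E[\xi_\bk P_n^\perp\xi]\big\|^2 .
\]
The summands with $w_\bk<W$ vanish. By Cauchy--Schwarz, each of the others is at most $\|K_n\|\,\E\xi_\bk^2\le\|K_n\|W^{-1}w_\bk\E\xi_\bk^2$. The sum is hence bounded by
\[
\|K_n\|\,W^{-1}\,\E\exp\Big(C\sum_kw_k\xi_k^2\Big)\le e^{C\Lambda}\|K_n\|\,W^{-1}.\qedhere
\]
\end{proof}

\section{Priors Chosen from Smoothness Alone}\label{sec:fixed}

We first let one prior serve the whole class $\mathcal P_s$. The bound \eqref{eq:any} applies to every model trained on coarse data, including neural operators that receive the full fine input at test time.

\begin{theorem}[Optimal rate for a fixed prior]\label{thm:fixed}
\leavevmode
\begin{itemize}
\item[i)] Let $Q$ be a prior with $u_k\in Q^{1/2}H$ for all $k$. For all large $n$, there are $\mu^+,\mu^-\in\mathcal P_s$ with the same projection onto $H_n$ such that
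\begin{equation}\label{eq:any}
\sum_\pm\E^\pm\big\|P_n\E^\pm[X_0\mid Y]-G(Y)\big\|^2\ge c\min\{1,n^{-2s}/\lambda_n\}
\end{equation}
for all $h\in I$ and all measurable $G:H\to H$. Moreover, $\sup_{\mu\in\mathcal P_s}\eps_n\ge c\min\{1,n^{1/2-s}\}$.
\item[ii)] Let $e_k=u_k$ and $\lambda_k=k^{-2b}$ with $1/2<b\le s$. Then $\Gamma_n\le Cn^{-2(s-b)}$ uniformly over $\mathcal P_s$. The choice $b=s/2+1/4$ gives $\sup_{\mu\in\mathcal P_s}\eps_n\le Cn^{1/2-s}$.
\end{itemize}
\end{theorem}

\begin{proof}
1. Choose $v\in\operatorname{span}\{u_1,\dots,u_{n+1}\}\cap H_n^\perp$ with $\|Q^{-1/2}v\|^2=\min\{1,(n+1)^{-2s}/\lambda_n\}$. Then $\|v\|\le(n+1)^{-s}$, so $v\in\mathcal E_s$. Let $\mu^\pm$ be the law of $\zeta(u_1\pm v)/2$, where $\zeta$ is a uniform sign. The two projections onto $H_n$ agree.

Under $\mu^\pm$, the density of $Y$ with respect to $\gamma=\mathcal N(0,hQ)$ is
\[
\exp\big(-\|Q^{-1/2}(u_1\pm v)\|^2/(8h)\big)\cosh(A\pm B)\ge c .
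\]
Here $A$ and $B$ are centered Gaussians under $\gamma$, with variances $\|Q^{-1/2}u_1\|^2/(4h)$ and $\|Q^{-1/2}v\|^2/(4h)$. Further, $P_n\E^\pm[X_0\mid Y]=\tanh(A\pm B)P_nu_1/2$ and $\|P_nu_1\|\to1$. The left-hand side of \eqref{eq:any} is therefore at least
\[
c\,\E_\gamma|\tanh(A+B)-\tanh(A-B)|^2\ge c\,\E_\gamma\big[B^2e^{-4|A|-4|B|}\big]
\ge\frac{c\,(\E_\gamma|B|)^2}{\E_\gamma e^{4|A|+4|B|}}\ge c\,\E_\gamma B^2 .
\]
This proves \eqref{eq:any}.

2. For $\mu=\delta_0$, we have $D_n=\tr(Q-Q_n)\ge n\lambda_{2n}$. Next, apply \eqref{eq:any} at level $2n$, with $G$ the common coarse posterior mean. Since $\eps_n\ge\eps_{2n}$, we obtain
\[
\sup_{\mu\in\mathcal P_s}\eps_n\ge c\max\big\{n\lambda_{2n},\,\min\{1,n^{-2s}/\lambda_{2n}\}\big\}\ge c\min\{1,n^{1/2-s}\}.
\]

3. In ii), $\|\xi\|\le2$ and $\|K_n\|\le\tr K_n\le4n^{-2(s-b)}$. Lemma~\ref{lem:moment} with $w_k=W=1$ bounds $\Gamma_n$, and \eqref{eq:theta} gives $\Theta_n\le Cn^{1-2b}$. The two exponents agree at $b=s/2+1/4$.
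\end{proof}

\section{Priors Adapted to the Data}\label{sec:adapted}

\subsection{Construction from higher moments}
The hard distributions above place their information in a single fine direction. An adapted prior can move that direction into $H_n$. We do this for the directions that correlate with the most important polynomials in the coarse coordinates.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $1/2<b\le s$, $r:=s-b$ and $\mu\in\mathcal P_s$. There is a prior with $\lambda_k\asymp k^{-2b}\log^{4r}(k+1)$ such that $Q^{-1/2}(X_0-\E X_0)$ is bounded and
\[
\Gamma_n\le Cn^{-1-4r}.
\]
For $b=\min\{s,(2s+1)/3\}$, this prior satisfies $\eps_n\le Cn^{-\rho(s)}\log^{4r}(n+1)$.
\end{theorem}

\begin{proof}
1. Put $\omega_k:=5k\log^2(k+k_0)$ and $\lambda_k:=k^{-2s}\omega_k^{2r}$, with $k_0\ge2$ so large that $(\lambda_k)$ decreases. Since $\sum_k\omega_k^{-1}\le1/2$, the sum of $\omega_\bk^{-1}$ over all words is at most $1$. List the words as $\bk^{(1)},\bk^{(2)},\dots$ in nondecreasing order of $\omega_\bk$. Then
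\begin{equation}\label{eq:count}
\omega_{\bk^{(j)}}\ge j .
\end{equation}
A word containing the letter $k$ comes after the words $(1),\dots,(k-1)$. Hence all letters of $\bk^{(j)}$ are at most $j$.

Let $\mathcal C$ be the covariance of $\mu$, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and orthonormal eigenvectors $v_j$. We construct $(e_k)$ by Gram--Schmidt orthonormalization, adding three vectors per round. Round $j$ processes
\[
u_j,\qquad v_j,\qquad m_j:=\E[\xi_{\bk^{(j)}}x],
\]
in this order. If a candidate lies in the current span, we add an arbitrary unit vector orthogonal to that span instead. The vector $m_j$ involves only $e_1,\dots,e_j$, which are available when it is needed. Thus $H_{3j}$ contains $u_i,v_i,m_i$ for all $i\le j$. In particular, $(e_k)$ is complete.

2. Take $w_k:=\omega_k^{2r}$. We have $\|P_{3j}^\perp x\|^2\le\sum_{k>j}\ip{x}{u_k}^2$, so summation by parts gives
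\[
\sum_kw_k\xi_k^2=\sum_kk^{2s}\ip{x}{e_k}^2\le9^s\sum_{j\ge0}\big((j+1)^{2s}-j^{2s}\big)\|P_{3j}^\perp x\|^2
\le9^s\sum_kk^{2s}\ip{x}{u_k}^2\le4\cdot9^s .
\]
Hence $\xi$ is bounded and $\tr K_n\le Cn^{-2r}$.

By the optimality of principal components, $\sum_{k>j}\nu_k\le j^{-2s}$, and so $\nu_{2j}\le j^{-2s-1}$. It follows that $\|P_n^\perp\mathcal CP_n^\perp\|\le\nu_{\lfloor n/3\rfloor+1}\le Cn^{-2s-1}$. Splitting the fine modes dyadically yields
\[
\|K_n\|\le\sum_{l\ge0}\big\|Q^{-1/2}(P_{2^{l+1}n}-P_{2^ln})\mathcal C^{1/2}\big\|^2
\le C\sum_{l\ge0}\frac{(2^ln)^{-2s-1}}{\lambda_{2^{l+1}n}}\le Cn^{-1-2r}.
\]

3. By \eqref{eq:count}, every word with $\omega_\bk<n/3$ satisfies $\E[\xi_\bk x]\in H_n$. For $n\ge3$, Lemma~\ref{lem:moment} thus applies with $W=(n/3)^{2r}$ and gives $\Gamma_n\le Cn^{-1-4r}$. Finally, $\Theta_n\le Cn^{1-2b}\log^{4r}(n+1)$ by \eqref{eq:theta}. For the stated $b$, we have $1+4r\ge2b-1=\rho(s)$.
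\end{proof}

\subsection{A distribution that is hard for every prior}
We call a prior \emph{admissible} for $\mu$ if, for some $t<T$, the image $X_0$ is not almost surely a function of $X_t$. This asks only that the forward process destroys some information. The priors of Theorem~\ref{thm:upper} are admissible unless $\mu$ is a point mass, because their posteriors are equivalent to $\mu$.

The hard distribution carries a new, faint hint about each coarse coordinate at every fine scale. A hint is the presence or absence of a spike at a random position in a large block. We show that a block somewhat larger than $n$ cannot be read from the first $n$ modes, whatever the eigenbasis is. We include a range of spike amplitudes, so that one of them fits the noise level of the given prior.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $s>0$, there are $\mu^*\in\mathcal P_s$ and $q>0$ with the following property. Let $Q$ be any prior admissible for $\mu^*$, and put $L_n:=(\log n)^q$. There is an interval $I'\subset I$ of positive length such that, for all large $n$ and all $h\in I'$, at least one of the following holds:
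\begin{itemize}
\item[a)] $\Gamma_n\ge1/L_n$;
\item[b)] $\lambda_n\ge n^{-2s}/L_n$ and $\Gamma_n\ge n^{-4s-1}\lambda_n^{-2}/L_n$.
\end{itemize}
Consequently, $\eps_n\ge c\,n^{-\rho(s)}/L_n$ for all large $n$.
\end{theorem}

\begin{proof}
1. \emph{The distribution.} For $j\ge10$, put
\[
M_j:=\lfloor2^j/j^3\rfloor,\qquad A_j:=j^{-2}2^{-(j+1)s},\qquad\delta_j:=2^{-j^2}A_j .
\]
Choose $j^3$ disjoint blocks $J_\beta\subset\{2^j+1,\dots,2^{j+1}\}$ of size $M_j$. Label them by $\beta=(j,i,\ell)$, where $1\le i\le j$ and $1\le\ell\le j^2$. Under a reference measure $\Prob_0$, take independent uniform signs $\epsilon_\beta$, uniform positions $k_\beta\in J_\beta$ and standard normal variables $g_k$. Define
\[
X^\beta:=\mathbf 1_{\{\epsilon_\beta=1\}}2^{-\ell}A_ju_{k_\beta}+\delta_j\sum_{k\in J_\beta}g_k\mathbf 1_{\{|g_k|\le2^j\}}u_k,\qquad X_0:=\sum_\beta X^\beta ,
\]
and write $x_i:=\ip{X_0}{u_i}$. The small Gaussian term will handle priors whose eigenvalues decay very quickly. Scale $j$ contributes at most $2j^{-4}(j/3+2^{3j-2j^2})\le j^{-3}$ to $\sum_kk^{2s}x_k^2$. Hence $X_0\in\mathcal E_s$.

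We let $\mu^*$ be the law of $X_0$ under ${\rm d}\Prob:=\varrho\,{\rm d}\Prob_0$, where
\[
\varrho:=\prod_{\beta=(j,i,\ell)}\big(1+j^{-5}x_i\epsilon_\beta\big).
\]
Since $\sum_\beta j^{-5}\le1/9$, we have $1/2\le\varrho\le2$. For $i\le j$, the coordinate $x_i$ depends only on scales below $j$. The partial products over scales therefore form a martingale, and $\E_0\varrho=1$. The noise $Z$ is independent of all these variables under both measures.

\smallskip
2. \emph{Choice of a block.} By admissibility, $v:=\E\operatorname{Var}(x_i\mid X_{t_1})>0$ for some $i$ and some $t_1<T$. Fix this $i$ and put $I':=I\cap[h_{t_1},\infty)$. By the Markov property, $\E\operatorname{Var}(x_i\mid P_nY)\ge v$ for all $n$ and all $h\in I'$.

Fix $h\in I'$ and a large $n$. Let $j\ge10$ be minimal with $M:=M_j\ge nj^{14}$. Then $j\asymp\log n$, $j\ge i$ and $2^j\le Cnj^{17}$. Put
\[
\varsigma^2:=h\lambda_n+\delta_j^2,
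\]
and let $\ell\ge1$ be minimal with $\theta:=2^{-\ell}A_j\le j\varsigma$. Since $\varsigma\ge\delta_j$, we have $\ell\le j^2$. We work with the block $\beta=(j,i,\ell)$ and write
\[
\epsilon:=\epsilon_\beta,\qquad\chi:=\mathbf 1_{\{\epsilon=1\}},\qquad U:=\operatorname{span}\{u_k:k\in J_\beta\},\qquad G:=\sum_{k\in J_\beta}g_ku_k .
\]
Let $\mathcal G$ be the $\sigma$-algebra generated by the variables of all other blocks.

In the observation $Y$, we drop the truncation of the $g_k$ with $k\in J_\beta$. This changes $Y$ with probability at most $2^{j+2}e^{-4^j/2}$. All statistics below are bounded or have fourth moments at most $2^{Cj}$. The expectations we use therefore change by $O(e^{-2^j})$, which is absorbed in every estimate.

\smallskip
3. \emph{The coarse modes do not reveal $\epsilon$.} Under $\Prob_0$ and given $\mathcal G$, the vector $P_nY$ is the sum of a constant, the spike $\chi\theta P_nu_{k_\beta}$, and an independent centered Gaussian. With $\Pi:=P_nP_UP_n$, the covariance of this Gaussian on $H_n$ is
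\[
\Sigma=hQ_n+\delta_j^2\Pi\succeq\varsigma^2\Pi .
\]
By convexity, the Kullback--Leibler divergence of the conditional law for $\epsilon=1$ from that for $\epsilon=-1$ is at most
\[
\frac{\theta^2}{2M}\tr(\Sigma^{-1}\Pi)\le\frac{\theta^2n}{2M\varsigma^2}\le\frac{j^{-12}}2 .
\]
Pinsker's inequality gives, for every bounded function $\Psi$ of $(\mathcal G,P_nY)$,
\begin{equation}\label{eq:blind}
|\E_0[\epsilon\Psi]|\le j^{-6}\|\Psi\|_\infty .
\end{equation}

\smallskip
4. \emph{The sign $\epsilon$ correlates with the coarse residual.} Let
\[
R:=\ip{X_0}{P_nu_i}-\phi(P_nY),\qquad\phi(P_nY):=\E[\ip{X_0}{P_nu_i}\mid P_nY].
\]
Then $|R|\le2$, $\E R=0$ and $\E[Rx_i]\ge v-\|P_n^\perp u_i\|$. The variable $R^-:=R-\ip{X^\beta}{P_nu_i}$ is a function of $(\mathcal G,P_nY)$, and $|R-R^-|\le2^{-js}$.

Let $\varrho^-$ be the product $\varrho$ without the factor of $\beta$ and without the factors $(j',i',\ell')$ with $i'\in J_\beta$. It is $\mathcal G$-measurable. The latter factors have $j'>2^j$, so
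\[
\varrho=\varrho^-(1+j^{-5}x_i\epsilon)+O(2^{-j}).
\]
Together with \eqref{eq:blind}, this yields
\[
\E[R\epsilon]=\E_0[R^-\varrho^-\epsilon]+j^{-5}\E_0[R^-\varrho^-x_i]+O(2^{-j}+2^{-js})=j^{-5}\E[Rx_i]+O(j^{-6}).
\]
Since $\chi=(1+\epsilon)/2$ and $P_n^\perp u_i\to0$, we conclude for large $n$ that
\begin{equation}\label{eq:corr}
\E[R\chi]\ge vj^{-5}/4 .
\end{equation}

\smallskip
5. \emph{The fine modes carry information on $\epsilon$.} Put $S:=U\cap H_n^\perp$. Then $\dim S\ge M-n$, and so
\begin{equation}\label{eq:mass}
\E_0\big[1-\|P_Su_{k_\beta}\|^2\big]\le n/M\le j^{-14}.
\end{equation}
We have
\[
P_SY=\chi\theta P_Su_{k_\beta}+N,\qquad N:=P_S(\delta_jG+\sqrt hZ).
\]
Under $\Prob_0$, the vector $N$ is a centered Gaussian with covariance at most $\varsigma^2\mathrm{Id}$. It is independent of $(\mathcal G,\epsilon,k_\beta,P_nY)$, because $P_SQP_n=0$ and $P_SP_UP_n=0$.

Suppose first that $\ell>1$, so that $\theta>j\varsigma/2$. Let $\mathsf T$ be the indicator of the event
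\[
\max_{k\in J_\beta}\ip{P_SY}{u_k}>\theta/4 .
\]
We have $\mathsf T=\chi$ whenever $\|P_Su_{k_\beta}\|^2\ge1/2$ and $|\ip{N}{u_k}|\le\theta/8$ for all $k\in J_\beta$. By \eqref{eq:mass}, the Gaussian tail bound and $\varrho\le2$,
\[
\Prob(\mathsf T\ne\chi)\le4j^{-14}+4Me^{-j^2/512}=O(j^{-14}).
\]
Now \eqref{eq:test} and \eqref{eq:corr} give $\Gamma_n\ge cj^{-10}$. This is a), for $q>10$.

Suppose next that $\ell=1$, so that $\theta=A_j/2$. We use the quadratic statistic
\[
\mathsf T:=\|P_SY\|^2-\E_0\|N\|^2=\chi\theta^2\|P_Su_{k_\beta}\|^2+\Xi,
\]
where $\Xi:=2\chi\theta\ip{u_{k_\beta}}{N}+\|N\|^2-\E_0\|N\|^2$. Since $\theta\le j\varsigma$ and $j^4\le M$, both $\E_0\Xi^2$ and $\E\mathsf T^2$ are at most $CM\varsigma^4$.

Under $\Prob_0$, the variable $\Xi$ has mean zero given $(\mathcal G,\epsilon,k_\beta,P_nY)$. The product $R\varrho$ differs by at most $C\delta_j\|G\|$ from a function of these variables. To obtain that function, delete the Gaussian term of $X^\beta$ from $X_0$, but keep $\phi(P_nY)$. Therefore
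\[
|\E[R\,\Xi]|\le C\delta_jM\varsigma^2\le C2^{j-j^2}=o(\theta^2j^{-5}).
\]
With \eqref{eq:corr} and \eqref{eq:mass}, we obtain $\E[R\,\mathsf T]\ge c\theta^2j^{-5}$. By \eqref{eq:test},
\[
\Gamma_n\ge\frac{c\,\theta^4}{j^{10}M\varsigma^4}.
\]
In this case $\varsigma\ge\theta/j\ge2\delta_j$, so $\varsigma^2\asymp\lambda_n$ and $\lambda_n\ge c\theta^2/j^2$. Since $\theta\ge cn^{-s}j^{-2-17s}$ and $M\le Cnj^{17}$, this is b), for some $q$ depending only on $s$.

\smallskip
6. \emph{Conclusion.} Apply the alternative at level $3n$, and recall that $D_n\ge D_{3n}\ge\Gamma_{3n}/h$. In case a), $D_n\ge c/L_n$. In case b), \eqref{eq:theta} gives
\[
D_n\ge n\lambda_{3n}/2\ge c\,n^{1-2s}/L_n,
\]
and hence also
\[
D_n^3\ge c\,(n\lambda_{3n})^2\,n^{-4s-1}\lambda_{3n}^{-2}/L_n=c\,n^{1-4s}/L_n .
\]
In both cases $D_n\ge cn^{-\rho(s)}/L_n$. Integrating over $I'$ in \eqref{eq:eps} completes the proof.
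\end{proof}

Every prior that is diagonal in $(u_k)$ is admissible for $\mu^*$, however quickly its eigenvalues decay. Indeed, the blocks are then finite-dimensional and independently noised under $\Prob_0$, and $\Prob$ is equivalent to $\Prob_0$.

\section{Common Prior Distributions}\label{sec:common}

\subsection{Principal component priors}
For Gaussian data, a prior that shares its eigenvectors with the data covariance has $\Gamma_n=0$. Such priors also yield uniformly Lipschitz scores \cite[Example~3.7]{HMRSY}. For general data they can be suboptimal, since $\rho(s)>s$ when $s>1$.

\begin{proposition}\label{prop:pca}
For every $s>0$, there is $\mu\in\mathcal P_s$ with the following property. If all $e_k$ are eigenvectors of the covariance of $\mu$, then for all large $n$,
\[
\Gamma_n\ge c\,(\log n)^{-6}\min\{1,n^{-2s-1}/\lambda_n\}\qquad\text{and}\qquad\eps_n\ge c\,n^{-s}(\log n)^{-6}.
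\]
\end{proposition}

\begin{proof}
1. Under $\Prob_0$, take independent variables as follows: $\zeta$ is uniform on $\{-1,0,1\}$, the $\epsilon_j$ are uniform signs, and $k_j$ is uniform on $J_j:=\{2^j+1,\dots,2^{j+1}\}$ for $j\ge0$. Put $\theta_k:=k^{-s}/(4j+4)$ for $k\in J_j$, and
\[
X_0:=\tfrac12\zeta u_1+\sum_{j\ge0}\epsilon_j\theta_{k_j}u_{k_j}\in\mathcal E_s,\qquad
\psi:=\zeta^2-\tfrac23,\qquad\eta:=\sum_{j\ge0}\frac{\epsilon_j}{(j+2)^2}.
\]
Let $\mu$ be the law of $X_0$ under $(1+\psi\eta)\,{\rm d}\Prob_0$, and note that $|\psi\eta|\le1/2$. Because $\E_0\psi=\E_0[\zeta\psi]=\E_0\eta=0$, this density changes neither the mean nor the covariance. The covariance is thus diagonal in $(u_k)$, with the distinct entries $1/6$ and $2^{-j}\theta_k^2$. Up to signs, $(e_k)$ is therefore a rearrangement of $(u_k)$, and $u_1\in H_n$ for large $n$.

2. Let $\pi$ denote the $\Prob_0$-expectation given $\ip{Y}{u_1}$. Put $\hat\eta:=\E_0[\eta\mid Y]$ and $\hat\eta_n:=\E_0[\eta\mid P_nY]$. Bayes' formula gives $\E[\zeta\mid Y]=\Phi(\hat\eta)$ and $\E[\zeta\mid P_nY]=\Phi(\hat\eta_n)$, where
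\[
\Phi(z):=\frac{\pi[\zeta]+z\pi[\zeta\psi]}{1+z\pi[\psi]},\qquad
\Phi'(z)=\frac{\pi[\zeta](1-\pi[\zeta^2])}{(1+z\pi[\psi])^2}.
\]
The numerator of $\Phi'$ is almost surely nonzero, and its second moment is continuous in $h$. Under $\Prob_0$, it is independent of $(\hat\eta,\hat\eta_n)$. Since the blocks are independent as well, we get for each $j$
\[
\Gamma_n\ge c\,\E_0|\hat\eta-\hat\eta_n|^2\ge c\,(j+2)^{-4}\,\E_0\big|\E_0[\epsilon_j\mid Y]-\E_0[\epsilon_j\mid P_nY]\big|^2 .
\]

3. Take $j$ minimal with $2^j\ge2n$. The set $J:=\{k\in J_j:u_k\notin H_n\}$ contains at least half of $J_j$. Put $\mathsf T:=\sum_{k\in J}\ip{Y}{u_k}$ and $\theta:=n^{-s}/\log n$. Given $k_j\in J$, the sign $\epsilon_j$ is $\Prob_0$-independent of $(k_j,P_nY)$. Hence
\[
\E_0\big[(\epsilon_j-\E_0[\epsilon_j\mid P_nY])\mathsf T\big]=\E_0[\theta_{k_j}\mathbf 1_{\{k_j\in J\}}]\ge c\theta,\qquad
\E_0\mathsf T^2\le C(\theta^2+n\lambda_n).
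\]
Cauchy--Schwarz gives the bound on $\Gamma_n$. If $\lambda_{3n}\le n^{-s-1}$, we apply this bound at level $3n$. Otherwise, \eqref{eq:theta} gives $\Theta_n\ge n^{-s}/2$.
\end{proof}

\subsection{Bessel priors for stationary data}
For translation-invariant data, the Fourier basis already has the moment property used in Theorem~\ref{thm:upper}. Let $H=L^2(\mathbb T^d)$, and let $(u_k)$ be the real Fourier basis. We order its frequencies $z_k\in\mathbb Z^d$ by modulus, so that $1+|z_k|\asymp k^{1/d}$. The prior below is the Bessel prior of \cite[Section~4.2]{HMRSY}.

\begin{corollary}[Two-thirds rule]\label{cor:bessel}
Let $s>1/2$, and let $\mu\in\mathcal P_s$ be translation invariant with $\operatorname{Var}\ip{X_0}{u_k}\le Ck^{-2s-1}$. Put $b:=\min\{s,(2s+1)/3\}$. For any $\gamma_2>0$, the prior $Q=(\gamma_2-\Delta)^{-db}$ with $e_k=u_k$ satisfies $\eps_n\le Cn^{-\rho(s)}$.
\end{corollary}

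\begin{proof}
Put $r:=s-b$ and $w_k:=(1+|z_k|)^{2dr}$. Since $\lambda_k\asymp k^{-2b}$, the sum $\sum_kw_k\xi_k^2$ is bounded, and $\tr K_n\le Cn^{-2r}$. By stationarity, $K_n$ is diagonal, so $\|K_n\|\le Cn^{-1-2r}$.

Stationarity also gives $\E[\xi_\bk(x)\,x(\cdot+y)]=\E[\xi_\bk(x(\cdot-y))\,x]$. The right-hand side is a trigonometric polynomial in $y$ whose frequencies have modulus at most
\[
\sum_i|z_{k_i}|\le\prod_i(1+|z_{k_i}|)-1 .
\]
Thus $\E[\xi_\bk x]$ contains only such frequencies, and it lies in $H_n$ if $w_\bk<w_{n+1}$. Lemma~\ref{lem:moment} with $W=w_{n+1}$ gives $\Gamma_n\le Cn^{-1-4r}$. Finally, $\Theta_n\le Cn^{1-2b}$ by \eqref{eq:theta}.
\end{proof}

For $s\ge1$, this choice is $\lambda_k\asymp(k^{-2s-1})^{2/3}$, the $2/3$ power of the bound on the data spectrum.

\section{Discussion and Future Work}\label{sec:discussion}
We determined the optimal exponent of the coarse-to-fine score error in multilevel SBDMs. For $N\times N$ images of Sobolev smoothness $\sigma>1$, the squared truncation error of the data is $N^{-2\sigma}$. The optimal squared score error is $N^{-(\sigma-1)}$ for a fixed prior. For an adapted prior, it is $N^{-\min\{2\sigma-2,\,(4\sigma-2)/3\}}$ up to logarithms. For $\sigma\le1$, no admissible prior guarantees a polynomial rate.

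The quantity $\eps_n$ corresponds to the extension rule of \cite[Theorem~3.8]{HMRSY}, which sets the score to zero on the new modes. A skip connection can supply the linear part of the score there and so remove the trace term. It does not remove $\Gamma_n$, which is why we bounded $\Gamma_n$ separately. By \eqref{eq:any}, no architecture trained only on coarse data avoids this error for a fixed prior. For models with such a skip connection, our bounds favor the slowest eigenvalue decay that is still trace class.

Our results concern scores. A large $\eps_n$ means a poor warm start and a weak bound in \cite[Theorem~3.8]{HMRSY}, but it does not by itself imply poor samples. We also do not control the Lipschitz constants in that bound. The exact logarithmic factors, the dependence on $t_0$ as $t_0\to T$, and a matching lower bound within the stationary class remain open. It would also be useful to know how many samples are needed to estimate the basis of Theorem~\ref{thm:upper}.

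\end{document}
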